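# Updating the Least Median of Squares Estimator in Time $O(n^{d-\delta})$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust regression is often applied to data that change one point at a time, for example in a moving window. For $n$ points in fixed dimension $d$, the least median of squares (LMS) estimator can be recomputed in expected time $O(n^d)$. We show that updating it is polynomially cheaper. For every fixed $d\ge2$ there is a $\delta>0$ such that a Las Vegas algorithm maintains the exact LMS hyperplane under insertions and deletions in amortized expected time $O(n^{d-\delta})$. The points are arbitrary. The algorithm uses a recent theorem of Alman and Vassilevska Williams on thin matrix products, and $\delta$ is very small. The intercept is essential: for regression through the origin with $d$ parameters, the same bound on the word RAM would refute the randomized Strong Exponential Time Hypothesis.

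**Keywords:** Robust statistics, least median of squares estimator, dynamic algorithms, fine-grained complexity.

## 1 Introduction

A common way to extract a trend from a stream of measurements is to fit a line to the last $n$ observations. If the stream contains artifacts, as in intensive care monitoring, the fit has to be robust. Davies, Fried and Gather [12] study the repeated median and the least median of squares estimator for this purpose. Consecutive windows differ in two points, so one would like to update the fit instead of recomputing it. Bernholt and Fried [6] achieve linear update time for the repeated median line. For LMS we know of no published worst-case bound below the cost of recomputation, even in the plane.

Let $\mathcal P=\{P_1,\dots,P_n\}$ with $P_i=(p_{i,1},\dots,p_{i,d})\in\mathbb R^d$. For a hyperplane with *slopes* $a_1,\dots,a_{d-1}$ and *intercept* $a_d$, the residual of $P_i$ is
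$$p_{i,d}-(a_1p_{i,1}+\dots+a_{d-1}p_{i,d-1}+a_d).$$

**Definition 1.1 (LMS [22])** *Given $\mathcal P$ and $1\le h\le n$, find a hyperplane whose $h$-th smallest absolute residual is minimal.*

**Definition 1.2 (online LMS)** *The set $\mathcal P$ is initially empty. An operation inserts or deletes at most one point and changes $h$ by at most one. After each operation, report an LMS hyperplane.*

This covers moving windows, the median $h=\lceil n/2\rceil$ and every other fixed quantile.

Edelsbrunner and Souvaine [15] solve the static problem in the plane in time $O(n^2)$. For fixed $d$, Erickson, Har-Peled and Mount [16] obtain $O(n^d\log n)$, and Bernholt [5] obtains expected time $O(n^d)$. The exponent is optimal if testing affine degeneracy needs time $\Omega(n^d)$ [16]. Since $n$ insertions solve the static problem, the interesting range for the update time lies between $n^{d-1}$ and $n^d$.

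We prove that online LMS has amortized expected update time $O(n^{d-\delta})$, for every fixed $d\ge2$ and some $\delta=\delta(d)>0$ (Theorem 2.1). Under the randomized Strong Exponential Time Hypothesis (SETH), no such saving is possible on the word RAM for a model with $d$ slopes and no intercept (Theorem 7.1). For rational data of $O(\log n)$ bits, both static problems can be solved in time $O(n^d\log n)$. So, under SETH, the two models differ when it comes to updates.

The algorithm runs on the real RAM. It accesses the data only through fixed polynomials in $O(1)$ coordinates, so for rationals of $O(\log n)$ bits it also runs on the word RAM. Its answers are always correct, and operations may depend on earlier answers. We do not compute $\delta$, and the algorithm is not practical.

Several ingredients are borrowed. The lifting to $\mathbb R^{d+1}$ and the use of monotonicity in the width follow [5]. The counting arguments use the method of Clarkson and Shor [11], and the slope space is divided by Guth's polynomial partitions [17]. The polynomial saving ultimately comes from the preprint of Alman and Vassilevska Williams [2], whose result we quote as Theorem 6.1. The reduction from minimization to counting in Section 6 is modelled on Chan, Vassilevska Williams and Xu [7]. Replacing Fredman's trick by semialgebraic range searching goes back to Barba et al. [3]. The lower bound uses a Chinese remainder encoding, a device that also appears in Chen's work on inner products [8].

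Section 2 contains the main procedure, and Section 3 prepares the input. The subroutines follow in Sections 4, 5 and 6. Section 7 proves the lower bound. Throughout, $d\ge2$ is fixed and $\varepsilon>0$ is an arbitrarily small constant.

## 2 Main Procedure

Section 3 replaces each data point by two halfspaces in $\mathbb R^{d+1}$, called *constraints*. A point $x$ of this space represents a *strip* between two parallel hyperplanes. Its *width* $w(x)$ is a linear function, and its *depth* is the number of constraints it satisfies. The slopes are confined to a large box, and the constraints are put into general position. A *local minimum* is a point that lies on the hyperplanes of $d+1$ constraints and is the unique narrowest strip satisfying these $d+1$ constraints.

It suffices to find a narrowest strip in the box with depth at least $k=n+h$ (Lemma 3.1). Denote its width by $\rho(k)$. Some optimal strip is a local minimum or lies on a side of the box (Lemma 3.2). We use two procedures.

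* **CoverLMS** (Lemma 4.2) receives $k$ and a parameter $m$. It returns $O(n^\varepsilon(n/m)^d)$ disjoint convex *cells*, each met by $O(m)$ constraint hyperplanes. They contain every local minimum in the box with depth at least $k-m$ and width at most $\rho(k+m)$. The same procedure finds the optimum inside one constraint hyperplane, or one side of the box, in expected time $O(n^{d-1+\varepsilon})$.
* **TabulateLMS** (Lemma 5.2) receives a cell. For every depth, it returns the narrowest local minimum of that depth in the cell. Its expected time is $O(m^{d+1-\gamma})$, where $0<\gamma<1$ depends only on $d$.

The operations are grouped into phases. Suppose a phase starts with $n$ points and target depth $k_0$. Put $m=\lfloor n^{1/(2d+6)}\rfloor$. The phase lasts $\lfloor m/4\rfloor$ operations. If $m<4$, then $n=O(1)$ and we use brute force.

At the start of the phase we call CoverLMS with $k_0$ and $m$, and then TabulateLMS for every cell. Cells without a local minimum are deleted. The constraints present at this moment are *old*. A constraint inserted or deleted since then is *changed*.

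After an operation, let $k$ be the current target. We collect strips of current depth at least $k$ in three ways and return the narrowest.

1. We compute the current optimum inside each side of the box, and inside the hyperplane of each newly inserted constraint that is still present.
2. If no changed hyperplane meets a cell, the current and old depths differ by a constant on that cell. We compute this constant and consult the table.
3. In every other cell we enumerate the local minima of the old constraints and compute their current depths.

**Correctness.** Let $x$ be a current optimum as in Lemma 3.2. If Step 1 does not apply to $x$, it is a local minimum defined by old constraints. The number of changed constraints plus $|k-k_0|$ is at most $m$. Hence the old depth of $x$ is at least $k_0-m$. Also, every strip of old depth at least $k_0+m$ is now feasible, so $w(x)$ is at most the old value of $\rho(k_0+m)$. Thus $x$ lies in a cell, and Step 2 or Step 3 finds a strip that is as narrow.

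**Running time.** Step 1 takes expected time $O(mn^{d-1+\varepsilon})$. Step 2 takes time $O(m)$ per cell, which is $O(n^{d+\varepsilon}/m)$ in total.

By Lemma 4.3, each changed hyperplane meets $O(n^{d-1}m^{d+2})$ of the remaining cells. This holds for every outcome of the random choices. Enumeration costs $O(m^{d+2})$ per cell, so Step 3 takes time $O(n^{d-1}m^{2d+5})=O(n^d/m)$.

Preparing a phase takes expected time $O(n^\varepsilon(n/m)^dm^{d+1-\gamma})$. Charged to the preceding phase, this is $O(n^{d+\varepsilon}m^{-\gamma})$ per operation. Choosing $\varepsilon=\delta=\gamma/(4d+12)$ gives the main result.

**Theorem 2.1** *For every fixed $d\ge2$ there are a $\delta>0$ and a Las Vegas algorithm for online LMS with the following property. Any $q$ operations, during which $\mathcal P$ has at most $n$ points, take expected time $O(q\,n^{d-\delta})$.*

In particular, inserting $n$ points and then stepping through all values of $h$ yields the estimators for all quantiles in expected time $O(n^{d+1-\delta})$.

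## 3 Transformation of the Input

For a slope vector $a\in\mathbb R^{d-1}$ let
$$f_i(a)=p_{i,d}-a_1p_{i,1}-\dots-a_{d-1}p_{i,d-1}.$$
A strip is a triple $x=(a,u,v)$, with width $w(x)=u-v$. The point $P_i$ gives the *upper constraint* $f_i(a)\le u$ and the *lower constraint* $f_i(a)\ge v$. Let $S(x)$ be the set of constraints that $x$ satisfies. For $h\ge1$, a strip contains at least $h$ points exactly if $|S(x)|\ge n+h$.

Up to a linear change of coordinates, this is the extended space of [5]. In our coordinates, upper constraints do not involve $v$, and lower constraints do not involve $u$. This separation comes from the intercept, and Section 5 depends on it.

Degeneracies are removed symbolically, as in [13]. We adjoin an infinitely large number $M$ and confine $a$ to the box $[-M,M]^{d-1}$. Each constraint receives its own copy of $f_i$, and each coefficient of the copy is shifted by a *new infinitesimal*. This is a positive symbol smaller than every positive number formed from the reals and the earlier symbols. The symbols are drawn afresh in each phase. The coefficients are now algebraically independent. In particular, at most $d+1$ constraint hyperplanes pass through any point.

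Every geometric object below is defined by a fixed first-order formula from $O(1)$ coordinates and symbols. By quantifier elimination, each test reduces to the signs of fixed polynomials. Such a sign is found in constant time by expanding in the symbols. The geometric theorems we quote hold in the resulting real closed field by Tarski's transfer principle [4], with "connected" read as "semialgebraically connected".

**Lemma 3.1** *From a narrowest strip in the box with depth at least $n+h$, an LMS hyperplane of the original points can be computed in expected time $O(n)$.*

**Proof:** Let $w^*$ be the least width of a strip containing $h$ original points. Inside the box, the perturbation changes each $f_i$ infinitesimally. So the given strip has width at most $w^*$ plus an infinitesimal.

At least $h$ points satisfy both of their constraints in this strip. The least width of a strip containing these original points is a real number, and it exceeds $w^*$ at most infinitesimally. It therefore equals $w^*$. Such a strip is found by linear programming in fixed dimension [10], and we return its middle hyperplane. □

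**Lemma 3.2** *For $n<k\le2n$, some narrowest strip in the box with depth at least $k$ lies on a side of the box or is a local minimum.*

**Proof:** Take an optimal strip. Minimize $w$ subject to the box and the constraints that this strip satisfies. These include an upper and a lower constraint, so there is an optimal vertex $x$.

If $x$ is not on a side of the box, it has $d+1$ tight constraints and minimizes $w$ subject to them alone. By linear programming duality, a convex combination of the gradients of the tight upper functions equals a convex combination of those of the tight lower functions. A zero multiplier would make at most $d$ generic vectors in $\mathbb R^{d-1}$ affinely dependent. So all multipliers are positive, and the minimizer is unique. □

Let $\Lambda$ be the whole space, a constraint hyperplane, or the hyperplane of a side of the box. A strip in $\Lambda$ can be *widened* inside $\Lambda$: we lower $v$ if $\Lambda$ belongs to an upper constraint, and raise $u$ otherwise. Widening only enlarges $S(x)$.

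For $k>n$, let $\rho_\Lambda(k)$ be the least width of a strip in $\Lambda$ and in the box with depth at least $k$. It is attained in
$$\Omega=[-M,M]^{d-1}\times[-M^2,M^2]^2 .$$
If there is no such strip, put $\rho_\Lambda(k)=3M^2$.

**Lemma 3.3** *A strip in $\Lambda$ and in the box with width at most $\rho_\Lambda(k)$ has depth at most $k+d$.*

**Proof:** Narrow it slightly inside $\Lambda$. This loses at most $d+1$ constraints and leaves depth at most $k-1$. □

## 4 Procedure CoverLMS

The zone theorem [14] concerns an arrangement of $N$ hyperplanes in $\mathbb R^e$. It says that the cells meeting a further hyperplane have $O(N^{e-1})$ faces in total. We need two standard applications of random sampling [11, 19].

**Lemma 4.1** *Let $K\ge1$.*

1. *Consider $N$ hyperplanes in $\mathbb R^e$, with $O(1)$ through any point, and a hyperplane $\Pi$. Only $O(N^{e-1}K)$ vertices are strictly separated from some point of $\Pi$ by at most $K$ hyperplanes.*
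2. *Any set of constraints has $O(K^{d+1})$ local minima that violate at most $K$ of its members.*

**Proof:** Keep each hyperplane with probability $1/(2K)$. In Part 1 we may assume $K\le N$. With probability $\Omega(K^{-e})$, a vertex of the stated kind survives as a vertex of a closed cell meeting $\Pi$. The expected number of such vertices is $O((N/K)^{e-1})$.

In Part 2, with probability $\Omega(K^{-d-1})$, a local minimum of the stated kind is the unique narrowest strip satisfying all kept constraints. At most one strip has this property. □

**Lemma 4.2** *Let $e=\dim\Lambda$, $k>n$ and $1\le m\le n$. In expected time $O(n^\varepsilon m(n/m)^{e-1})$ one can compute a threshold $\rho$ and $O(n^\varepsilon(n/m)^{e-1})$ disjoint convex cells of constant complexity in $\Lambda\cap\Omega$, with these properties.*

1. *The cells contain every strip of $\Lambda\cap\Omega$ with depth at least $k-m$ and width at most $\rho_\Lambda(k+m)$.*
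2. *Each cell comes with a list of $O(m)$ constraints, including all whose hyperplanes meet it, and with the number of other constraints satisfied on it.*
3. *Every strip in a cell has width at most $\rho$ and depth at least $k-O(m)$. Every strip in $\Lambda$ and in the box with width at most $\rho$ has depth at most $k+O(m)$.*

**Proof:** We use a large constant number $J$ of rounds. Put $D=(2n/m)^{1/J}$ and $s_i=2n/D^i$. A hyperplane *crosses* a simplex if it cuts its interior.

After round $i$ we have a threshold $\rho_i\ge\rho_\Lambda(k+m)$ and simplices, each crossed by at most $s_i$ hyperplanes. They cover the strips of $\Lambda\cap\Omega$ with depth at least $k-m$ and width at most $\rho_i$. Initially we triangulate $\Lambda\cap\Omega$ and put $\rho_0=3M^2$.

*One round.* Write $s=s_{i+1}$. In each simplex, sample the crossing hyperplanes with probability $\min\{1,C\log n/s\}$, where $C$ is a large constant. Form their arrangement inside the simplex and take its barycentric subdivision. As the centre of an $l$-face, use the centroid of $l+1$ affinely independent vertices. The resulting simplices are the *children*. By the $\varepsilon$-net theorem [20], with high probability each is crossed by at most $s$ hyperplanes.

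Let $b(\Delta)$ be the number of constraints satisfied on all of a child $\Delta$. Depths in $\Delta$ lie between $b(\Delta)$ and $b(\Delta)+s+d+1$. Let $\rho_{i+1}$ be the minimum of $\rho_i$ and all widths in children with $b(\Delta)\ge k+m$. Keep a child if $b(\Delta)\ge k-m-s-d-1$ and it contains a strip of width at most $\rho_{i+1}$. This preserves the invariant.

*The number of kept children.* Put $k^*=k+m+\lceil s\rceil+d+1$ and $\rho^*=\rho_\Lambda(k^*)$. These values do not depend on the sample. If $\rho^*<\rho_i$, a strip attaining $\rho^*$ lies in a child with $b(\Delta)\ge k+m$. Hence $\rho_{i+1}\le\rho^*$ in all cases.

Let $\Pi$ be the hyperplane $w=\rho^*$ in $\Lambda$, and fix a parent simplex. Each child has one corner that is a vertex of the clipped arrangement, and each such vertex serves $O(1)$ children. By the zone theorem, $O((D\log n)^{e-1})$ children meet $\Pi$ in expectation. The same bound holds for children whose vertex is on the boundary of the parent.

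For any other kept child, the vertex has width below $\rho^*$ and depth at least $k^*-O(s)$. By Lemma 3.3, widening it until it reaches $\Pi$ crosses $O(s)$ hyperplanes. By Lemma 4.1, the hyperplanes crossing the parent have $O(s_i^{e-1}s)$ such vertices. Each appears in the sample with probability $O((\log n/s)^e)$.

So a parent has $O(D^{e-1}\log^e n)$ kept children in expectation. We repeat the round if a child is crossed too often, or if the total exceeds four times this bound times the number of parents.

*The output.* A parent is processed in time $s_i(D\log n)^{O(1)}$. For large $J$ this gives the stated time and size.

Give each boundary point to the simplex that it enters when moved towards a fixed generic interior point of $\Lambda\cap\Omega$. This makes the simplices disjoint. It does not affect the covering, since every child containing a strip that must be covered was kept. Finally put $\rho=\rho_J$ and intersect the simplices with $w\le\rho$.

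A hyperplane that meets a simplex without crossing it contains one of its corners, so there are $O(1)$ of these. This gives Property 2. Property 3 follows from the keeping rule, the bound $\rho\le\rho^*$ in the last round, and Lemma 3.3. □

For $m=1$, each cell can be searched in constant time. This gives the optimum inside a hyperplane $\Lambda$ in expected time $O(n^{d-1+\varepsilon})$.

We have no useful bound on the number of all cells that a new hyperplane meets. The next lemma bounds the number of those that contain a local minimum, and these are the only ones the main procedure keeps.

**Lemma 4.3** *Let $\Lambda$ be the whole space. Let $H$ be the hyperplane of any upper or lower constraint, old or new. The cells meeting $H$ contain $O(n^{d-1}m^{d+2})$ local minima in total.*

**Proof:** All depths refer to the old constraints. Let $x$ be a local minimum in a cell, and let $z$ be a point of $H$ in the same cell. Let $\Pi$ be the hyperplane $w=\rho$. Widen $x$ to $x'\in\Pi$, and widen $z$ inside $H$ to $z'\in H\cap\Pi$.

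By Property 3, each widening gains $O(m)$ constraints. By Property 2, $S(x)$ and $S(z)$ differ in $O(m)$ constraints. Hence $O(m)$ hyperplanes separate $x'$ from $z'$.

In the $d$-dimensional arrangement inside $\Pi$, take a vertex $y$ of the face containing $x'$. It is also separated from $z'$ by $O(m)$ hyperplanes. Lemma 4.1, applied to $H\cap\Pi$, leaves $O(n^{d-1}m)$ possibilities for $y$. The sets $S(y)$ and $S(x')$ differ only in constraints that are tight at $y$. So there are $O(n^{d-1}m)$ possibilities for $S(x')$.

The point $x$ is a local minimum of $S(x')$ and violates $O(m)$ of its members. By Lemma 4.1, each possible set accounts for $O(m^{d+1})$ points $x$. □

## 5 Procedure TabulateLMS

We are given $m$ constraints and a cell $\Delta$. In this section, depth refers to these constraints only. A local minimum is defined by a set $T$ of $j$ upper constraints and a set $B$ of $d+1-j$ lower constraints. We treat each $j\in\{1,\dots,d\}$ separately.

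There are $O(m^{d+1})$ pairs $(T,B)$. We divide the slope space into about $m^{d-1}$ regions, each involving about $m$ sets $T$ and about $m$ sets $B$. Within a region, the depth will usually be a number attached to $T$ plus a number attached to $B$. This turns the search into a convolution.

Give each set $T$ private copies of its functions, perturbed by new infinitesimals. Let $A_T\subseteq\mathbb R^{d-1}$ be the flat on which these copies agree, and let $f_T$ be their common value. Define $A_B$ in the same way. The two flats have dimensions $d-j$ and $j-1$, and they meet in one point $a(T,B)$.

No further constraint is tight at the vertex defined by $T\cup B$. So this vertex satisfies an upper constraint $f\notin T$ exactly if $f<f_T$ at $a(T,B)$. The corresponding statement holds for lower constraints.

We use the following results. Here $C$ denotes constants depending only on $d$, and a *region* of a polynomial is a connected component of the set where it is nonzero.

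* For a finite set $\Gamma$ of flats of codimension $c$ and any $D\ge1$, some nonzero polynomial of degree at most $D$ has every region meeting at most $CD^{-c}|\Gamma|$ of the flats [17].
* On an $l$-dimensional flat, a polynomial of degree at most $2D$ has at most $CD^l$ regions [21].
* For $r$ polynomials of constant degree, a cylindrical decomposition has $O(r^C)$ sign-invariant parts of constant complexity. It can be computed in time $O(r^C)$ [4].
* After expected preprocessing time $O(m^{d+\varepsilon})$, the number of $m$ given halfspaces in $\mathbb R^d$ that contain a query point is found in time $O(\log m)$ [9]. Two such queries give the depth of a strip.

The next lemma computes a partition from a sample, as in [1]. The private copies let us avoid its zero set.

**Lemma 5.1** *Let $D$ be constant, and let $\mathcal T$ and $\mathcal B$ be families of sets as above. In linear expected time one can find a polynomial of degree at most $2D$ that vanishes at no point $a(T,B)$, such that each region meets at most $CD^{1-j}|\mathcal T|+O(1)$ flats $A_T$ and at most $CD^{j-d}|\mathcal B|+O(1)$ flats $A_B$.*

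**Proof:** Take a random sample of large constant size from each family, or the whole family if it is smaller. The product $P$ of two polynomials from [17] has the required bounds for the samples. Such a $P$ is found in constant time by quantifier elimination.

Let $q$ be the number of coefficients of $P$, and let $F$ be the field they generate. Call a set *special* if the coefficients of its private copies are algebraically dependent over $F$. All private coefficients together are independent over $\mathbb Q$, and $F$ has transcendence degree at most $q$. So at most $q$ sets are special.

Fix a region of $P$. The coefficient vectors whose flat meets it form a semialgebraic set over the real closure of $F$. The boundary of this set has lower dimension, so only special sets lie on it.

Now translate $P$ by a vector of new infinitesimals. The result vanishes at no point $a(T,B)$. Only special sets change the regions they meet.

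With constant probability, the samples estimate the fraction of flats meeting a region within $D^{-d}$, simultaneously for all polynomials of degree at most $2D$. This is the $\varepsilon$-approximation theorem [20]. For sample size at least $qD^d$, the special sets add at most another $D^{-d}$. We check the bounds on the full families and repeat if they fail. □

**Lemma 5.2** *There is a $\gamma=\gamma(d)>0$ such that the narrowest local minimum in $\Delta$ of each depth can be found in total expected time $O(m^{d+1-\gamma})$.*

**Proof:** Apply Lemma 5.1 recursively for $\lceil\log_Dm\rceil$ levels. A node has one child for each region, and the child inherits the flats meeting that region. If $D$ is a large constant, the factors $C$ accumulate to $O(m^\varepsilon)$. There are then $O(m^{d-1+\varepsilon})$ leaves, each with $O(m^{1+\varepsilon})$ sets $T$ and $B$. Every point $a(T,B)$ determines a path to a leaf, and that leaf contains both $T$ and $B$.

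*Pieces.* We describe the upper side; the lower side is symmetric. At the root, $T$ has one *piece*, namely $A_T$. Every upper constraint outside $T$ is *undecided* on it.

At a node, let $\kappa$ range over the regions of the node's polynomial restricted to $A_T$. Each piece of $T$ produces its intersection with each $\kappa$, possibly empty. This new piece goes to the child whose region contains $\kappa$. An undecided constraint $f$ stays undecided on it if $f-f_T$ vanishes somewhere in $\kappa$. Otherwise its sign on $\kappa$ is constant, and we record it in a counter.

If $A_T$ is a point, we instead obtain the counter at the root by one query and leave nothing undecided.

At each level, a piece produces at most $CD^{d-j}$ pieces. An undecided constraint stays undecided in at most $CD^{d-j-1}$ of them, because $f=f_T$ defines a flat of dimension $d-j-1$ in $A_T$. The root has $O(m^j)$ pieces with at most $m$ undecided constraints each. So the whole tree has $O(m^{d+\varepsilon})$ pieces and undecided constraints, counted with multiplicity. It is built within the same expected time.

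*Heavy sets.* Fix a small $\eta>0$. A set is *heavy* at a leaf if its pieces and undecided constraints there number more than $m^\eta$. This happens $O(m^{d+\varepsilon-\eta})$ times. We pair each heavy set with all sets of the other side at its leaf, and evaluate the vertices directly. The cost is
$$O(m^{d+1+2\varepsilon-\eta}\log m). \tag{1}$$

*Other sets.* A piece is the intersection of $O(\log m)$ sets of constant complexity. Decompose it cylindrically, together with the functions $f-f_T$ of its undecided constraints. A set that is not heavy yields $O(m^{C\eta})$ parts $\sigma$ of constant complexity. On each part we know the number of satisfied upper constraints, including those of $T$. Call $(T,\sigma)$ an *item* and this number its *level*.

A leaf now has $O(m^{1+\varepsilon+C\eta})$ items on each side. Give a pair $(T,\sigma)$, $(B,\tau)$ the width of its vertex as its value if $a(T,B)\in\sigma\cap\tau$ and the vertex is a local minimum in $\Delta$. Otherwise give it the value $\infty$.

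If the value is finite, the depth of the vertex is the sum of the two levels. Every local minimum in $\Delta$ not handled through a heavy set arises from such a pair.

This is the problem solved by Lemma 6.3. The core of an item consists of the at most $2d^2$ coefficients of its functions and their private copies. Hence the exponent $\gamma_0$ in that lemma depends only on $d$, and not on $D$. All leaves together cost
$$O\big(m^{d-1+\varepsilon}\,m^{(1+\varepsilon+C\eta)(2-\gamma_0)}\big). \tag{2}$$
Choose $\eta$ small compared with $\gamma_0/C$, then $\varepsilon<\eta/4$, and then $D$. The exponents in (1) and (2) are both below $d+1$. □

## 6 Procedure Convolve

We are given two lists of at most $N$ items. An item $x$ has a *level* in $\{0,\dots,N\}$, a *core* $c(x)\in\mathbb R^e$, and a semialgebraic set $U(x)\subseteq\mathbb R^e$ of constant complexity. We are also given a semialgebraic function $\psi$ of constant complexity, which may take the value $\infty$.

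The value of a pair $(x,y)$ is $\psi(c(x),c(y))$ if $c(y)\in U(x)$ and $c(x)\in U(y)$. Otherwise it is $\infty$. For every sum of levels, we want a pair of least value.

**Theorem 6.1 (Alman and Vassilevska Williams [2, Theorem 1])** *For every $\kappa>0$ there is a $\gamma_1>0$ with the following property. Let $X$ and $Y$ be integer matrices of sizes $N\times E$ and $E\times N$, with $E\le N^{0.1}$ and entries of absolute value $N^{O(1)}$. Any $N^2/E^\kappa$ prescribed entries of $XY$ can be computed deterministically with $O(N^2/E^{\gamma_1})$ operations on $O(\log N)$-bit integers.*

To apply it, we approximate semialgebraic relations by thin products.

**Lemma 6.2** *Consider $N$ points in $\mathbb R^{2e}$, $N$ semialgebraic sets of constant complexity, and $2\le r\le N$. Outside a list of $O(N^2\log r/r)$ entries, their incidence matrix equals a product of two $0/1$-matrices with inner dimension $O(r^c)$. The factors and the list can be computed in expected time $O(Nr^c+N^2\log r/r)$. The exponent $c$ depends only on $e$.*

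**Proof:** Take a cylindrical decomposition for $r$ random sets. Say that a set crosses a part if it meets the part without containing it. By the $\varepsilon$-net theorem, with constant probability every part is crossed by $O(N\log r/r)$ sets. Repeat until this holds.

One factor records which sets contain which parts. The other records which parts contain which points. List each pair of a point and a set crossing its part. □

**Lemma 6.3** *The least pairs for all sums of levels can be found by a Las Vegas algorithm in expected time $O(N^{2-\gamma_0})$. The constant $\gamma_0>0$ depends only on $e$.*

**Proof:** Let $g=\lfloor N^\theta\rfloor$. The constants $\theta,\lambda>0$ are fixed below.

Divide each list into $N'=O(N/g)$ blocks of at most $g$ items, so that the levels of a block lie in one interval $[tg,(t+1)g)$. Fill up with dummy items whose pairs have value $\infty$. The *offset* of an item is its level modulo $g$.

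For two blocks $I,J$, a *position* $\pi\in\{1,\dots,g\}^2$ selects one item from each. The *class* $(I,J,s)$ consists of the positions whose offsets sum to $s$. There are fewer than $2gN'^2$ classes, and it suffices to find the minimum of each.

*Pivots.* Sample each position with probability $g^{-\lambda}$, and evaluate the sampled positions for all $I,J$. This takes expected time $O(N^2g^{-\lambda})$. The *pivot* of a class is its best sampled position of finite value, if there is one. A position of the class is *better* if its value is smaller than that of the pivot. In a class without a pivot, every finite value counts as better.

The number $Z$ of better positions satisfies $\Pr[Z\ge z]\le(1-g^{-\lambda})^z$. Hence $\mathbb E[Z^2]=O(g^{2\lambda})$.

Number the positions and colour them independently with $\lceil g^{3\lambda}\rceil$ colours. Suppose we know, for every class and colour, the count of better positions and the sum of their numbers. If all counts of a class are at most one, the sums identify its better positions. Otherwise we scan the class.

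A scan is needed with probability $O(g^{-\lambda})$. It costs $O(g)$ plus the size of the class. So all scans take expected time $O(N^2g^{-\lambda})$.

*The counts as matrix entries.* The *type* of a class is the position of its pivot, or the number $s$ if it has no pivot. There are $O(g^2)$ types, and $I,J$ have at most one class of each type.

Fix a type and a position $\pi$. For blocks $I,J$ with a class of this type, $\pi$ is a better position of that class exactly if the following hold.

1. The offsets at $\pi$ have the sum prescribed by the type.
2. The second core at $\pi$ lies in the set $U$ of the first item.
3. The first core at $\pi$ lies in the set $U$ of the second item.
4. The function $\psi$ is smaller at $\pi$ than at the pivot, or is finite if there is no pivot.

Regard each condition as a $0/1$-matrix indexed by all $I,J$. Condition 1 equates an integer determined by $I$ with one determined by $J$. It factors exactly with inner dimension $O(g)$. Each other condition asks whether a point of $\mathbb R^{2e}$ determined by one block lies in a set of constant complexity determined by the other. Apply Lemma 6.2 with $r=g^6$.

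Entrywise products multiply inner dimensions, and sums add them. So for each type and colour, the matrix of counts and the matrix of sums are products with inner dimension at most $E=g^{C_1}$, up to listed corrections. Here $C_1$ depends only on $e$, and $N$ is assumed large.

There are $O(g^4)$ choices of type and position, so there are $O(N'^2)$ corrections in total. Each is evaluated in constant time. Writing down all factors takes time $N'g^{O(1)}$, again with an exponent depending only on $e$. Choose $\theta$ so small that this is $O(N^{3/2})$ and that $E\le N'^{0.1}$.

*Computing the entries.* For each type we need only the entries $(I,J)$ that have a class of that type. Split them into groups of at most $N'^2/g$ entries. Since there are $O(g^2)$ types and $O(gN'^2)$ classes, there are $O(g^2)$ groups.

Apply Theorem 6.1 with $\kappa=1/C_1$, twice for every group and colour. We may assume $\gamma_1\le1$. The total time is
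$$O\big(g^{2+3\lambda}N'^2g^{-\gamma_1}\big)=O\big(N^2g^{3\lambda-\gamma_1}\big).$$
With $\lambda=\gamma_1/4$, the lemma holds for $\gamma_0=\theta\lambda$. □

## 7 Regression without an Intercept

In regression through the origin, an observation is a pair $(x,y)\in\mathbb R^d\times\mathbb R$. We seek $\beta\in\mathbb R^d$ minimizing the $\lceil n/2\rceil$-th smallest value of $|y-\langle x,\beta\rangle|$.

For a fixed bound on this value, feasibility is decided by traversing an arrangement of $2n$ hyperplanes in $\mathbb R^d$. For rational data of $O(\log n)$ bits, binary search therefore solves the static problem in time $O(n^d\log n)$.

The randomized SETH [18] states that for every $\xi>0$ there is a $K$ such that no bounded-error algorithm solves $K$-SAT with $N$ variables in time $O(2^{(1-\xi)N})$.

**Theorem 7.1** *Assume the randomized SETH, and fix $d\ge2$ and $\varepsilon>0$. No word RAM algorithm maintains LMS regression through the origin with $d$ parameters in amortized expected time $O(n^{d-\varepsilon})$. This holds even for insertions only, with rational data of $O(\log n)$ bits.*

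**Proof:** We may assume $\varepsilon<1$. Take a $K$-SAT formula with $N$ variables and a large constant $t\ge K$.

*Encoding assignments.* Split the variables into $(d+1)t$ groups of at most $b=\lceil N/((d+1)t)\rceil$ variables. Give the groups distinct primes between $2^b$ and $2^{b+1}$. Each coordinate $i\in\{0,\dots,d\}$ owns $t$ groups.

A vector $z\in\mathbb Z^{d+1}$ encodes an assignment: a group with prime $p$, owned by $i$, takes its values from the last $b$ bits of $z_i\bmod p$. Put $Q=2^{(b+1)t}$. By the Chinese remainder theorem, every assignment has an encoding in $\{1,\dots,Q\}^{d+1}$.

A *test* consists of a linear form $\ell(z)=\sum_ic_iz_i$ with $c_0\ge1$ and a set of *allowed* integers. We use the following $O(1)$ tests.

* For $i=1,\dots,d$, take $z_0+z_i$ and allow all integers.
* For every set $G$ of $K$ groups, let $c_i$ be the product of the primes of $G$ not owned by $i$. For a prime $p$ of $G$ owned by $i$, we have $\ell(z)\equiv c_iz_i\pmod p$, with $c_i$ invertible. So $\ell(z)$ determines the assignment on $G$. Allow the values for which all clauses inside $G$ are satisfied.

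Pair each test with its *mirror* $\bar\ell(z)=2c_0z_0-\ell(z)$, for which all integers are allowed.

*Thresholds.* Let $L=(d+1)Q\,2^{(b+1)K}+1$. All forms have absolute value below $L$ on $\{1,\dots,Q\}^{d+1}$. Each test and each mirror receives one threshold for every integer $s\in(-L,L]$. The threshold is $s$ if $s$ is allowed, and $s+\frac12$ otherwise.

A real value $\ell>-L$ reaches at most $\ell+L$ thresholds. Equality holds exactly if $\ell$ is an allowed integer not exceeding $L$.

For $z_0>0$, a test and its mirror therefore reach at most $2L+2c_0z_0$ thresholds together. Equality holds exactly if both values are allowed integers in $(-L,L]$. This includes the case that one value is at most $-L$, since then at most $2L$ thresholds are reached.

*Observations.* A threshold $\vartheta$ of a form $\ell$ gives the observation
$$x=(c_1,\dots,c_d)/c_0,\qquad y=3L+\vartheta/c_0 .$$
For $z=(z_0,\beta)$, its residual is $3L+z_0+(\vartheta-\ell(z))/c_0$. This is at most $3L+z_0$ exactly if the threshold is reached. It is positive for $z\in\{1,\dots,Q\}^{d+1}$.

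Let $n_0$ be the number of observations, and let $R$ be the sum of $2c_0$ over all pairs. For an integer $1\le z_0\le Q$ and any real $\beta$, at most $n_0/2+Rz_0$ absolute residuals are bounded by $3L+z_0$. Equality forces $z$ to be an integer vector that encodes a satisfying assignment. Conversely, every such encoding in $\{1,\dots,Q\}^{d+1}$ gives equality.

*The insertions.* Insert the $n_0$ observations. Then, for $z_0=1,\dots,Q$, insert $2R$ copies of $(0,5L)$. Their residuals always exceed $3L+Q$. After step $z_0$, the median has rank $n_0/2+Rz_0$. So the formula is satisfiable exactly if, after some step $z_0$, the optimum is at most $3L+z_0$.

There are $n=O(L)=O(2^{(1+K/t)N/(d+1)})$ insertions. The assumed algorithm handles them in expected time $O(n^{d+1-\varepsilon})$. For large $t$, this is $O(2^{(1-\varepsilon/(2d+2))N})$. The saving does not depend on $K$, which contradicts the hypothesis. □

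## 8 Conclusions

In every fixed dimension $d\ge2$, the exact LMS estimator can be updated in amortized expected time $O(n^{d-\delta})$, for some $\delta>0$ depending on $d$. Under the randomized SETH, recomputation is optimal on the word RAM up to a factor $n^{o(1)}$ when the model has no intercept. The difference arises because an intercept lets the two boundaries of a strip be counted separately.

Our saving is very small, and the data structure needs far more than the linear space of [5]. It remains open whether the update time can approach $n^{d-1}$.

## References

[1] P. K. Agarwal, B. Aronov, E. Ezra, and J. Zahl. Efficient algorithm for generalized polynomial partitioning and its applications. *SIAM Journal on Computing*, 50:760–787, 2021.

[2] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.

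[3] L. Barba, J. Cardinal, J. Iacono, S. Langerman, A. Ooms, and N. Solomon. Subquadratic algorithms for algebraic 3SUM. *Discrete & Computational Geometry*, 61:698–734, 2019.

[4] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry (Second Edition)*. Springer, 2006.

[5] T. Bernholt. Computing the least median of squares estimator in time $O(n^d)$. Universität Dortmund, 2005.

[6] T. Bernholt and R. Fried. Computing the update of the repeated median regression line in linear time. *Information Processing Letters*, 88:111–117, 2003.

[7] T. M. Chan, V. Vassilevska Williams, and Y. Xu. Hardness for triangle problems under even more believable hypotheses: reductions from real APSP, real 3SUM, and OV. In *ACM Symposium on Theory of Computing*, 2022.

[8] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. *Theory of Computing*, 16(4):1–50, 2020.

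[9] K. L. Clarkson. New applications of random sampling in computational geometry. *Discrete & Computational Geometry*, 2:195–222, 1987.

[10] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42:488–499, 1995.

[11] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421, 1989.

[12] P. L. Davies, R. Fried, and U. Gather. Robust signal extraction for on-line monitoring data. *Journal of Statistical Planning and Inference*, 122:65–78, 2004.

[13] H. Edelsbrunner and E. P. Mücke. Simulation of simplicity: a technique to cope with degenerate cases in geometric algorithms. *ACM Transactions on Graphics*, 9:66–104, 1990.

[14] H. Edelsbrunner, R. Seidel, and M. Sharir. On the zone theorem for hyperplane arrangements. *SIAM Journal on Computing*, 22:418–429, 1993.

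[15] H. Edelsbrunner and D. L. Souvaine. Computing least median of squares regression lines and guided topological sweep. *Journal of the American Statistical Association*, 85:115–119, 1990.

[16] J. Erickson, S. Har-Peled, and D. M. Mount. On the least median square problem. *Discrete & Computational Geometry*, 36:593–607, 2006.

[17] L. Guth. Polynomial partitioning for a set of varieties. *Mathematical Proceedings of the Cambridge Philosophical Society*, 159:459–469, 2015.

[18] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[19] J. Matoušek. On geometric optimization with few violated constraints. *Discrete & Computational Geometry*, 14:365–384, 1995.

[20] J. Matoušek. *Geometric Discrepancy*. Springer, 1999.

[21] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[22] P. J. Rousseeuw. Least median of squares regression. *Journal of the American Statistical Association*, 79:871–880, 1984.
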